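# Delay Raises the Attainable Order of Accuracy of the Local-Global Combiner from Two to Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay-aware federated learning (DFL) merges a stale global model with a fresh local model through one scalar weight. With a constant step size $\eta$ and heterogeneous data, it settles at a distance of order $\eta$ from the optimum. We ask how far this client drift can be reduced by scheduling the weight alone, and find that the answer depends on the delay. Let a round have $\tau$ local iterations, of which $\Delta\le\tau-2$ take place during communication. Over all admissible periodic schedules of real weights, the best drift on smooth, strongly convex losses is of order $\eta^2$ for $\Delta\le\tau/5$, and of order $\eta^3$ for $\tau/5<\Delta\le\tau/2$. Order $\eta^5$ is attained once $\Delta/\tau$ is close enough to one, and no delay permits order $\eta^6$. Delay therefore enables an accuracy that no schedule reaches with instantaneous communication.

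---

In federated learning (FL), clients run several gradient iterations on their own data before a server averages their models [1]. When the datasets differ, these iterations pull the models apart, and the average converges to a point other than the minimizer of the global loss. This error is called *client drift*.

A second difficulty is that the average takes time to come back. In the DFL method of Lin, Hosseinalipour, Michelusi and Brinton [2], training continues during this delay. When the global model arrives, a *linear local-global combiner* gives weight $\alpha_k$ to the current local model and weight $1-\alpha_k$ to the stale global one. The weight is chosen in $[0,1)$ to balance staleness against heterogeneity.

The weight has two effects. It rescales the disagreement between the models. It also rescales the contribution to their average of every gradient computed during the delay. The second effect is absent without delay, and a negative weight uses it to subtract gradients that have already been applied. This suggests a question: *how much drift can the combiner remove, and does delay make the task harder or easier?*

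**Summary of Contributions:**

- We define the *order* of a combiner schedule as the exponent of $\eta$ in its drift. Every admissible schedule of nonnegative weights has order exactly one.
- We show that third-order schedules exist **if and only if $\Delta>\tau/5$**. They use no additional model, message or gradient per round.
- We determine the highest order for every $\Delta\le\tau/2$, and the best progress per round compatible with order three in that range.
- We prove that **five is the highest order over all delays** $\Delta\le\tau-2$, and that it is attained.

Section I reviews earlier work, and Section II sets up the problem. Section III presents the analysis, and Section IV discusses its consequences. The main text has proof sketches, and the appendices have complete proofs.

## I. Related Work

We group earlier work by the three ingredients of our question.

**Combining Stale and Fresh Models.** The combiner comes from [3] and its hierarchical extension [2]. The latter proves convergence with decaying step sizes and small nonnegative weights. A similar merge is used in Streaming DiLoCo [4], while delay-corrected rules [5], [6] add the recent local progress to the stale average. These works aim to limit the harm done by delay. We show that delay can also improve the limiting accuracy.

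**Client Drift.** The drift on quadratics is studied in [7], and [8] finds its exact trade-off with conditioning for fixed, stateless local updates. Mangold et al. [9] compute the first-order drift of FedAvg and cancel it by Richardson–Romberg extrapolation from two runs. SCAFFOLD [10] and FedSplit [11] remove drift entirely, using control variates and proximal subproblems respectively. Our barriers do not apply to those methods.

Negative weights have been used before without delay. FedInit [12] restarts each client on the opposite side of the global model, which is a negative combiner weight at $\Delta=0$. The weight $-1$ is the reflection step of Peaceman–Rachford splitting [11], [13]. We know of no earlier result that obtains an order above two by mixing the models of a single run, or that relates the order to the delay.

**Order Conditions.** Our bookkeeping variables adapt Butcher's tree expansions, and the product rule behind Lemma 3 resembles the treatment of quadratic invariants of Runge–Kutta methods; see [14] for both. The barrier at $\Delta=0$ is analogous to the second-order barrier for splitting methods with positive steps [15], [16]. The fifth-order construction takes the viewpoint of discrete-time controllability [17]. The proofs below do not use theorems from these works.

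## II. System Model and Combiner Schedules

We first describe the training procedure and then define its order.

### A. Network and Learning Model

There are $N$ subnets with weights $\varrho_c>0$ summing to one and losses $F_c:\mathbb R^M\to\mathbb R$. The global loss is $F=\sum_c\varrho_cF_c$, with minimizer $\mathbf w^*$.

**Assumption 1** (Loss Functions). *Each $F_c$ is infinitely differentiable, $\mu$-strongly convex and $\beta$-smooth, and has a Lipschitz Hessian.*

Each round has $\tau$ iterations. Models are uploaded after $s=\tau-\Delta$ iterations, and their average arrives at the end of the round. With $\bar{\mathbf w}^{k,t}=\sum_c\varrho_c\mathbf w_c^{k,t}$,

$$\mathbf w_c^{k,t+1}=\mathbf w_c^{k,t}-\eta\nabla F_c(\mathbf w_c^{k,t}),\qquad 0\le t<\tau,\tag{1}$$

$$\mathbf w_c^{k+1,0}=(1-\alpha_k)\,\bar{\mathbf w}^{k,s}+\alpha_k\,\mathbf w_c^{k,\tau}.\tag{2}$$

This is the noise-free subnet recursion of [2]. It coincides with full-gradient DFL when the edge servers aggregate after every iteration. Gradient noise is added in Section IV.

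We assume throughout that $s\ge2$. For $s=1$, zero weights already give centralized gradient descent.

### B. Order of a Schedule

A *schedule* is a sequence of real weights with some period $p$. It may depend on $\tau$ and $\Delta$, but not on $\eta$ or the losses. We write $\langle\cdot\rangle$ for the average over $k=0,\dots,p-1$. The *speed* of a schedule is

$$m=s+\Delta\langle\alpha_k\rangle,$$

the net number of gradient iterations per round that reach the average model.

**Definition 1** (Admissibility). *A schedule is admissible if $|\alpha_0\cdots\alpha_{p-1}|<1$ and $m>0$.*

If either inequality is strictly reversed, then (1)–(2) is unstable for small $\eta$, even on identical quadratic losses.

**Definition 2** (Order). *An admissible schedule has order at least $q$ if, for every problem satisfying Assumption 1 and every initialization,*

$$\limsup_{n\to\infty}\|\bar{\mathbf w}^{np,0}-\mathbf w^*\|=O(\eta^q)\qquad\text{as }\eta\to0.$$

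*We write $q^*(\tau,\Delta)$ for the highest integer order of any admissible schedule.*

## III. Order Analysis of DFL

### A. Intermediate Quantities and Results

Stack the errors $\mathbf w_c-\mathbf w^*$ into a vector $x$, with $\|x\|^2=\sum_c\varrho_c\|x_c\|^2$. Let $\mathcal R$ be the map that advances $x$ by one period.

**Lemma 1** (Convergence). *For an admissible schedule there is $c>0$ such that, for all small $\eta$, the map $\mathcal R$ has a fixed point $x_\eta=O(\eta)$ and*

$$\|\mathcal R(x)-x_\eta\|\le(1-c\eta)\|x-x_\eta\|\qquad\text{for all }x.$$

To locate $x_\eta$, we introduce scalar variables that depend only on the schedule. Start from the monomial $1$, of degree zero. For every monomial $P$ in the variables created so far, create a variable $b_P$ and, if $P\ne1$, a variable $a_P$. Both have degree $\deg P+1$, and degrees add under multiplication. They evolve by

$$\begin{aligned}
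a_P^{k,t+1}&=a_P^{k,t}+P^{k,t},&\qquad a_P^{k+1,0}&=(1-\alpha_k)a_P^{k,s}+\alpha_ka_P^{k,\tau},\\
b_P^{k,t+1}&=b_P^{k,t}+P^{k,t},& b_P^{k+1,0}&=\alpha_kb_P^{k,\tau}.
\end{aligned}\tag{3}$$

Thus the combiner treats $a$-variables like the average model and $b$-variables like deviations from it. Subscripts are extended linearly to polynomials. The first three variables are

$$u=b_1,\qquad v=b_u,\qquad y=a_u.$$

Proceeding degree by degree, we start each $a_P$ at zero, and each $b_P$ at the unique value to which it returns after $p$ rounds. That value is zero if the last weight is zero. Define

$$W_k[P]=\sum_{t=s}^{\tau-1}P^{k,t},\qquad \Sigma[P]=\sum_{k=0}^{p-1}\Big(\sum_{t=0}^{s-1}P^{k,t}+\alpha_kW_k[P]\Big).$$

Then $\Sigma[1]=pm$, and $\Sigma[P]$ is the value of $a_P$ after one period.

**Lemma 2** (Sufficient Conditions). *An admissible schedule has order at least $q$ if $\Sigma[P]=0$ for all monomials with $1\le\deg P\le q-1$.*

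**Lemma 3** (Necessary Conditions). *An admissible schedule of order at least $q$ satisfies, for integers $i,j\ge1$,*

$$\Sigma[u^j]=0\qquad(j\le q-1),\tag{4}$$

$$\big\langle\alpha_k(1-\alpha_k)\,W_k[u^i]\,W_k[u^j]\big\rangle=0\qquad(i+j\le q-2).\tag{5}$$

The first two conditions in (4) can be evaluated in closed form. Write $u_k=u^{k,0}$, so that $u_{k+1}=\alpha_k(u_k+\tau)$. Put

$$\tilde u_k=u_k-\langle u_k\rangle,\qquad h=\langle u_k\rangle+\frac s2,\qquad \kappa=\frac{\Delta+1}2,$$

$$\psi(h)=h^2+\frac{2(\Delta-1)}3\,h+\frac{s(s-4\Delta)}{12}.$$

**Lemma 4** (Moment Identities). *Every admissible schedule satisfies*

$$\tfrac1p\Sigma[u]=\tau h-\kappa m,\tag{6}$$

$$\tfrac1p\Sigma\big[u^2+\tfrac{2\Delta+1}3u\big]=\big\langle s\tilde u_k^2+\Delta\tilde u_k\tilde u_{k+1}\big\rangle+\tau\psi(h).\tag{7}$$

The constant term of $\psi$ changes sign at $s=4\Delta$, that is, at $\Delta=\tau/5$. Above this delay, $\psi$ has a unique positive root $h_0$, and we set $m_0=\tau h_0/\kappa$.

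**Proposition 1** (Third-Order Schedules). *If $\Delta>\tau/5$, there are admissible schedules of order at least three with speeds arbitrarily close to $m_0$.*

*Sketch of Proof:* The complete proof is in Appendix B. Holding $u_k$ near $h_0-s/2$ for most of the period makes (7) vanish. A round that starts at $u_k=-\tau$ ends at $u=0$, so its weight can be changed without affecting any value of $u$. We use such rounds to meet the remaining three conditions of Lemma 2. ∎

**Proposition 2** (Fifth-Order Schedules). *There is an absolute constant $\varepsilon_0>0$ such that an admissible schedule of order at least five exists whenever $2\le s\le\varepsilon_0\tau$.*

*Sketch of Proof:* The complete proof is in Appendix C. We view (3) as a control system and let $s/\tau\to0$. In the limit, the weights can steer the state from zero back to zero with a surjective derivative, apart from one redundant coordinate. Such a solution persists for small $s/\tau$. ∎

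### B. Attainable Order as a Function of the Delay

**Theorem 1** (Order Barriers). *Let $0\le\Delta\le\tau-2$. Every admissible schedule of nonnegative weights has order exactly one. With real weights,*

$$q^*(\tau,\Delta)=\begin{cases}2,&\Delta\le\tau/5,\\ 3,&\tau/5<\Delta\le\tau/2,\\ 5,&\Delta\ge(1-\varepsilon_0)\tau,\end{cases}$$

*and $3\le q^*(\tau,\Delta)\le5$ for all remaining delays. For $\tau/5<\Delta\le\tau/2$, the supremum of the speeds of third-order schedules is $m_0$.*

*Sketch of Proof:* The complete proof is in Appendix A. Each barrier shows that $\Sigma[u^2]$ cannot vanish together with the other necessary conditions. For $\Delta\le\tau/5$, this follows from Lemma 4. For longer delays, (5) lets us replace the signed weights $\alpha_k$ in $\Sigma[u^2]$ by $\alpha_k^2$. The replacement is partial at order four and complete at order six. ∎

The quantity $\Sigma[u^2]$ measures the accumulated squared disagreement between subnets, which third derivatives of the losses convert into drift. Without delay it is a sum of squares. With delay, some squares can be subtracted, and one fifth of the round is the point beyond which this suffices.

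## IV. Consequences for the Choice of Combiner Weights

The order controls the heterogeneity term in a finite-time bound.

**Corollary 1** (Stochastic Gradients). *Suppose the gradients in (1) carry conditionally unbiased noise of variance at most $\sigma^2$. For a schedule of order at least $q$ and all small $\eta$,*

$$\mathbb E\|\bar{\mathbf w}^{np,0}-\mathbf w^*\|^2\le C\big(e^{-c\eta n}+\eta\sigma^2+\eta^{2q}\big),$$

*where $C,c>0$ depend on the schedule, the losses and the initialization.*

With exact gradients and $K=np$ rounds, take $\eta$ to be a large enough multiple of $(\log K)/K$. The squared error is then $\tilde O(K^{-2q})$. This is $\tilde O(K^{-2})$ for nonnegative weights, $\tilde O(K^{-6})$ for the schedules of Proposition 1, and $\tilde O(K^{-10})$ for those of Proposition 2.

Third order need not cost much speed. The table evaluates Theorem 1 at settings used in the experiments of [2].

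| $(\tau,\Delta)$ | Highest order | Speed with zero weights | Best third-order speed $m_0$ |
|---|---|---|---|
| $(30,5)$ | 2 | 25 | none exists |
| $(30,10)$ | 3 | 20 | 19.1 |
| $(30,15)$ | 3 | 15 | 15.6 |
| $(20,10)$ | 3 | 10 | 10.3 |

A network with a short physical delay can also cross the threshold on purpose, by uploading its models earlier in the round.

## V. Conclusion and Future Work

We showed that delay increases the order to which a local-global combiner can cancel client drift. The highest order rises from two to three exactly above one fifth of the round, stays at three up to one half, and eventually reaches five, which cannot be exceeded.

We did not locate the transitions to orders four and five, and our proof gives no explicit $\varepsilon_0$. The constructions allow long periods and large weights, so their advantage may appear only at small step sizes, and they may amplify gradient noise. We have not tested them experimentally. Finding short schedules with moderate weights, and treating drift within subnets under infrequent edge aggregation, remain open.

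## Appendix A: Proof of Theorem 1

**Orders one and two.** Every admissible schedule has order at least one by Lemma 1. If all weights are nonnegative, then $u_k=\tau\sum_{j\ge1}\alpha_{k-1}\cdots\alpha_{k-j}\ge0$. Since $s\ge2$, this gives $\Sigma[u]>0$, and (4) excludes order two.

Now let $\Delta\le\tau/5$ and take a constant weight $\alpha$, so that $u_k=\alpha\tau/(1-\alpha)$. The right side of (6) is $s(s-1)/2>0$ at $\alpha=0$, and $-\tau\Delta/2-\kappa(s-\Delta)<0$ at $\alpha=-1$. It therefore vanishes at some $\alpha\in(-1,0)$. This weight is admissible and has order at least two by Lemma 2. The other lower bounds on $q^*$ are Propositions 1 and 2.

**No order three for $\Delta\le\tau/5$.** Order three requires $\Sigma[u]=\Sigma[u^2]=0$. If $\Delta=0$, then $\Sigma[u^2]$ is a positive sum of squares. If $\Delta\ge1$, then (6) gives $h=\kappa m/\tau>0$. For $\Delta\le s$, the Cauchy–Schwarz inequality gives

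$$\langle s\tilde u_k^2+\Delta\tilde u_k\tilde u_{k+1}\rangle\ge(s-\Delta)\langle\tilde u_k^2\rangle\ge0,$$

so (7) forces $\psi(h)\le0$. This is impossible when $s\ge4\Delta$.

When $\tau/5<\Delta\le\tau/2$, the same argument gives $h\le h_0$, that is, $m\le m_0$. With Proposition 1, this proves the statement on speeds.

**No order four for $1\le\Delta\le\tau/2$.** Let $\omega_k$ be the mean of $u^{k,t}$ over $s\le t<\tau$, and let $\nu=(\Delta^2-1)/12$. Since $u$ increases by one per iteration,

$$W_k[u]=\Delta\omega_k,\qquad W_k[u^2]=\Delta(\omega_k^2+\nu),\qquad W_k[u^3]=\Delta(\omega_k^3+3\nu\omega_k).$$

Likewise $\sum_{t<s}(u^{k,t})^2\ge s(s^2-1)/12$. Hence

$$\tfrac1p\Sigma[u^2]\ge\frac{s(s^2-1)}{12}+\Delta\langle\alpha_k\omega_k^2\rangle+\nu\Delta\langle\alpha_k\rangle.\tag{8}$$

At order four, (5) with $i=j=1$ gives $\langle\alpha_k\omega_k^2\rangle=\langle\alpha_k^2\omega_k^2\rangle\ge0$. Substituting $\Delta\langle\alpha_k\rangle=m-s$, we get

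$$\tfrac1p\Sigma[u^2]\ge\frac{s(s^2-\Delta^2)}{12}+\nu m.$$

Both terms are nonnegative. The first is positive if $\Delta<s$, and the second is positive if $\Delta=s\ge2$. This contradicts (4).

**No order six.** The cases $\Delta\le1$ are covered above, so assume $\nu>0$. At order six, (5) holds for $(i,j)=(1,1)$, $(2,2)$ and $(1,3)$. Since

$$W_k[u]^2+\frac{W_k[u^2]^2-W_k[u]\,W_k[u^3]}{\nu}=\Delta^2\nu,$$

we obtain $\langle\alpha_k(1-\alpha_k)\rangle=0$, and thus $\langle\alpha_k\rangle\ge0$. As before, $\langle\alpha_k\omega_k^2\rangle\ge0$. Now (8) gives $\Sigma[u^2]>0$, contradicting (4). ∎

## Appendix B: Proof of Proposition 1

By Lemma 2, it suffices to obtain $m>0$ and $\Sigma[u]=\Sigma[u^2]=\Sigma[v]=\Sigma[y]=0$. We use three blocks of weights. Each ends in zero, so each starts with $u=v=0$.

| Block | Weights | Values of $u_k$ |
|---|---|---|
| $\mathsf B_n(z)$ | $z/\tau$, then $n$ copies of $z/(z+\tau)$, then $0$ | $0,z,\dots,z$ |
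| $\mathsf C(\lambda)$ | $-1,\lambda,0$ | $0,-\tau,0$ |
| $\mathsf C'(\lambda)$ | $-1,\lambda,1,0$ | $0,-\tau,0,\tau$ |

For $z\in[-s/2,0]$ and $J=\lceil\sqrt n\,\rceil$, consider the period

$$\mathsf C(\rho)^J\;\mathsf B_n(z)\,\mathsf C(\lambda)\,\mathsf C'(\lambda')\;\mathsf C(-\rho)^J,$$

where powers denote repetition. The product of its weights is zero. Below, $n\to\infty$ with $\tau$ and $\Delta$ fixed.

**Choice of $z$.** The right side of (7) depends only on the values $u_k$, and hence only on $z$ and $n$. These values are bounded, and all but $O(\sqrt n)$ of them equal $z$. So the right side converges to $\tau\psi(z+s/2)$, uniformly in $z$.

We have $\psi(0)<0$ and $\psi(s/2)=s(s-1)/3>0$. For large $n$ we can therefore choose $z$ so that (7) vanishes. Along these choices, $h\to h_0$.

**Choice of $\lambda$ and $\lambda'$.** The sums $\Sigma[1]$, $\Sigma[u]$ and $\Sigma[v]$ are additive over blocks and affine in the parameter of each $\mathsf C$ or $\mathsf C'$ block. In particular, they do not depend on $\rho$.

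The slope of $\Sigma[u]$ is $-\kappa\Delta$ in both $\lambda$ and $\lambda'$. In either block, the second round ends with $v=-\tau^2$, and the combiner multiplies this value by the block's parameter. The result then enters $\Sigma[v]$ with total weight $s$ in $\mathsf C$, and with total weight $\tau+s$ in $\mathsf C'$. So the two slopes of $\Sigma[v]$ differ by $\tau^3$.

Consequently $\Sigma[u]=\Sigma[v]=0$ has a unique solution $(\lambda,\lambda')$. It is $O(n)$, because $|z/(z+\tau)|$ is bounded away from one and so $v$ stays bounded in $\mathsf B_n(z)$. Now (7) gives $\Sigma[u^2]=0$, and (6) gives $m=\tau h/\kappa\to m_0>0$.

**Choice of $\rho$.** Number the blocks, and let $\Sigma_i$ denote the sum over block $i$ with $y$ restarted at zero. Then

$$\Sigma[y]=\sum_i\Sigma_i[y]+\sum_{i<j}\Sigma_i[u]\,\Sigma_j[1].$$

Put $r=\Delta\rho$. The block $\mathsf C(\pm\rho)$ has $\Sigma_i[1]=c_0\pm r$ and $\Sigma_i[u]=c_1\mp\kappa r$ for constants $c_0,c_1$. Its $\Sigma_i[y]$ is affine in its parameter, so the first sum does not depend on $r$.

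The three middle blocks together contribute $pm-2Jc_0$ to $\Sigma[1]$ and $-2Jc_1$ to $\Sigma[u]$. Expanding the second sum gives

$$\Sigma[y]=\kappa J\,r^2-J\big(\kappa pm-J(c_1+\kappa c_0)\big)\,r+Y,$$

where $Y=O(n^2)$ does not depend on $r$. The discriminant is $\kappa^2m_0^2n^3(1+o(1))-O(n^{5/2})$, which is positive for large $n$. A real root completes the construction. ∎

## Appendix C: Proof of Proposition 2

We seek a finite sequence of weights, called a *word*, that ends in zero, has positive speed, and takes the zero state of (3) back to zero in all degrees up to five. Lemma 2 then applies. Throughout, $Q$ ranges over the degree-two monomials $u^2,v,y$.

### Step 1: One condition is redundant

The quantity $W_k[v]-\Delta v^{k,\tau}$ is a fixed affine function of $u^{k,\tau}$, and $W_k[u]=\Delta(u^{k,\tau}-\kappa)$. Hence there are constants $c',c''$ with

$$W_k[v]-\Delta v^{k,\tau}+c'W_k[u]+c''u^{k,\tau}=0.$$

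The left side is the coefficient of $\alpha_k$ in the value of $Z=a_v-\Delta v+c'y+c''u$ after the combiner. Since $\alpha_k=1$ changes nothing, the combiner preserves $Z$ and multiplies $uZ$ by $\alpha_k$.

A local iteration increases $uZ$ by a polynomial $P$ of degree three, in which $a_v$ has coefficient one. Thus $b_P=uZ$ along every trajectory from zero. This expresses $\Sigma[b_{a_v}]$ as a linear combination of the other sums in Lemma 2, so we may drop that condition.

### Step 2: The limiting system

Divide each variable of degree $n$ by $\tau^n$. A local iteration becomes an Euler step of size $1/\tau$ for the system $\dot a_P=\dot b_P=P$. Let $\varphi_t$ be its flow and $D$ the derivative along the flow. Since $D$ lowers degrees, $\varphi_t$ is polynomial, and

$$\bar P=\int_0^1P\circ\varphi_t\,dt$$

differs from $P$ only in lower degrees. In particular, $P\mapsto\bar P$ is injective.

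As $s/\tau\to0$, a round converges locally uniformly to

$$T_\alpha:\quad a_P\mapsto a_P+\alpha\bar P,\qquad b_P\mapsto\alpha(b_P+\bar P).\tag{9}$$

We have $T_1=\varphi_1$. Composition with $T_\alpha$ does not raise degrees, and for $\alpha\ne0$ the map $T_\alpha$ is a triangular bijection.

Call a state with $b=0$ a *consensus state*. From such a state, a round of weight zero adds $(s/\tau)P(a,0)+O(s^2/\tau^2)$ to $a_P$. So $\lceil L\tau/s\rceil$ such rounds converge locally uniformly to the time-$L$ flow $\Psi_L$ of $\dot a_P=P(a,0)$.

With $e=u+1$ and $v'=v+\bar u$, the map $T_\alpha$ sends $(u,v,y)$ to $(\alpha e,\ \alpha v',\ y+\alpha\bar u)$. Also,

$$\bar u=e-\tfrac12,\qquad\overline{u^2}=\bar u^2+\tfrac1{12},\qquad\bar v-v=\bar y-y=\tfrac u2+\tfrac16.\tag{10}$$

A state is *reachable* if some word leads to it from some consensus state. The word $(\gamma,\gamma')$ gives

$$u=\gamma'(\gamma+1),\qquad v=\gamma'(3\gamma+1)/2,\tag{11}$$

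and the initial $y$ is arbitrary. So the reachable values of $(u,v,y)$ contain an open set. So do those of $(v,y)$ at any fixed $u\ne0$.

### Step 3: Reachable states determine polynomials

Call a polynomial *reduced* if it has degree at most four and contains neither $b_{a_v}$ nor any $a$-variable of degree four.

**Claim 1.** *A reduced polynomial that vanishes on all reachable states is zero.*

The polynomials vanishing on reachable states are closed under composition with $T_\alpha$, and hence under extracting coefficients of powers of $\alpha$. They are also closed under $D$, because $G\circ T_1^n=G\circ\varphi_n$ is polynomial in $n$.

Let $G$ be a counterexample of least degree, and let $G_j$ be the coefficient of $\alpha^j$ in $G\circ T_\alpha$. Minimality gives $DG=DG_2=0$. Since $G$ vanishes at consensus, we can write $G=b_P+H$, where $H$ is a linear combination of

$$u^4;\qquad u^3,\ u^2v,\ u^2y;\qquad u^2,\ uv,\ uy,\ v^2,\ vy,\ ua_Q,\ ub_Q.$$

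The coefficient of $a_v$ in $DG$ shows that $H$ has no term $ua_v$. The coefficient of $b_Q$ in $DG_2$ shows that $H$ has no term $ub_Q$. Then $G_2,G_3,G_4$ are polynomials in $(u,v,y)$ alone, so they vanish identically by (11).

Now $G_4=0$ removes $u^4$. Next, $G_3=0$ removes the second group, because $e^3$, $e^2v'$ and $e^2\bar u$ are linearly independent. The remaining monomials contribute to $G_2$ the polynomials

$$e^2,\quad ev',\quad e\bar u,\quad v'^2,\quad v'\bar u,\quad e\,\overline{u^2},\quad e\bar y,$$

which are linearly independent by (10). So $H=0$. Then $P=DG=0$, a contradiction.

**Claim 2.** *A reduced polynomial $G$ that vanishes on all reachable states with $\bar u=0$ is divisible by $\bar u$.*

After substituting $u=-1/2$, we may assume that $G$ does not contain $u$, and must show $G=0$. Then $G$ is an affine function plus a quadratic form $K(v,y)$, and

$$G\circ T_\alpha=G_0+\alpha G_1+\alpha^2K(v',\bar u).$$

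The weight $\alpha=-1/(2e)$ leads to $\bar u=0$. Therefore

$$4e^2G_0-2eG_1+K(v',\bar u)=0$$

on reachable states with $e\ne0$. Reachable states with $e=0$ are limits of these, as one sees by perturbing the last weight. At $e=0$, (11) gives $K(v',-1/2)=0$ for infinitely many $v'$, so $K=0$.

Now $G_0$ has degree at most three. So $2eG_0-G_1$ is reduced and vanishes on reachable states, and it is zero by Claim 1. Thus $G\circ T_{-1/2}=0$ on $\{u=0\}$. Since $T_{-1/2}$ maps this hyperplane onto $\{\bar u=0\}$, we get $G=0$.

### Step 4: Controlling most coordinates

Let $\mathcal P$ be the space of reduced polynomials with no constant term and no term consisting of a single variable $a_Q$. The coordinates $\mathsf a=(a_P)_{P\in\mathcal P}$ include $y$ and the $a_Q$. Together with the $b$-variables of degree at most four, they evolve autonomously.

Fix $P\in\mathcal P$, and let $c_Q$ be the sum of its coefficients of $ua_Q$ and $b_{a_Q}$. Put

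$$S=\sum_Qc_Q\bar Q,\qquad G=\bar P-\bar u\sum_Qc_Qa_Q-yS.$$

The polynomial $G$ is reduced. By (9), one round changes $a_P-y\sum_Qc_Qa_Q$ by the *cost*

$$\alpha G-\alpha^2\bar uS.\tag{12}$$

Suppose we shift the $a_Q$ of an initial consensus state by $z_Q$. At all later times $a_Q$ is shifted by $z_Q$ and $b_{a_Q}$ by $uz_Q$. Hence $\bar P$ is shifted by $\bar u\sum_Qc_Qz_Q$, and $G$ is unchanged. So the total cost of a word depends on its initial consensus state only through $y$.

Call a word *closed* if it ends in zero and leads from consensus with $y=0$ back to $y=0$. Any word can be closed by appending $(0,-2y,0)$. A closed word translates $\mathsf a$ by a vector in $V=\{\mathsf a:y=0\}$, whose $P$-coordinate is the total cost. These vectors form an additive semigroup $\mathcal S\subseteq V$.

**Claim 3.** *No nonzero linear functional on $V$ is nonnegative on $\mathcal S$.*

Suppose every closed word has nonnegative cost for $P$. We must show that $P$ is a multiple of $u$. The word $(\gamma,0)$ moves $y$ to any value, so the values of $G$ and $S$ at every reachable state occur in closed words.

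Take a reachable state $\xi$ with $\bar u=0$, apply a weight $\lambda$, and close the word. This round does not change $y$, so the total cost is $\lambda G(\xi)$ plus a constant. Hence $G(\xi)=0$. By Claim 2, $G=\bar uR$ with $\deg R\le3$.

Next, from such a state $\xi$, apply $\lambda\ne-1$. This costs nothing and leads to $\bar u=(\lambda+1)/2$. Apply the weight $\pm1/\bar u$, which changes $y$ by $\pm1$, and close the word. The other rounds have costs independent of $\lambda$. By (12), both functions

$$\lambda\ \mapsto\ \pm R(T_\lambda\xi)-\frac{2S(T_\lambda\xi)}{\lambda+1}$$

are therefore bounded below.

There can be no pole at $\lambda=-1$, so $S(T_{-1}\xi)=0$. By (10), this says

$$\tfrac1{12}c_{u^2}-c_v\big(v+\tfrac1{12}\big)+c_y\big(y-\tfrac1{12}\big)=0$$

on an open set of $(v,y)$. So all $c_Q$ vanish, and $\bar P=\bar uR$. Such a product has no term $b_{a_Q}$. Since $c_Q=0$, it has no term $ua_Q$ either, so $R$ does not contain $a_Q$.

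The polynomial $\lambda\mapsto R(T_\lambda\xi)$ is now bounded on both sides, and hence constant. By Claim 2, $R\circ T_\lambda=R\circ T_0$ on the whole hyperplane $\{\bar u=0\}$. For $\lambda\ne0$, the map $T_\lambda$ takes this hyperplane onto $\{u=\lambda/2\}$ and preserves $y$. Thus $R$ depends only on $y$, say $R=r_0+r_1y$.

From $\overline{uy}=\bar uy+\bar u^2/2$ and (10), we conclude that

$$P=r_0u+r_1\big(uy-\tfrac12u^2+\tfrac1{24}\big).$$

As $P$ has no constant term, $r_1=0$. This proves Claim 3.

**A regular loop.** For each length, the translation obtained by closing a word is a polynomial in its weights, and it vanishes at the zero word. The ranges of the derivatives of these polynomials span $V$, since otherwise a nonzero functional would vanish on $\mathcal S$. Concatenating finitely many closed words thus gives a family whose derivative is onto $V$. So $\mathcal S$ contains a ball and, by addition, balls of every radius.

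By Claim 3, finitely many elements of $\mathcal S$ generate $V$ as a convex cone. Rounding coefficients to integers shows that every point of $V$ lies within a fixed distance of $\mathcal S$. Adding a large enough ball gives $\mathcal S=V$.

We can therefore cancel the translation of the family above with one more closed word. A final pair $(\gamma,0)$, varied near $\gamma=0$, moves $y$. The result is a *regular loop* $\Gamma$ for $\mathsf a$: it ends in zero, it takes $\mathsf a=0$ to $\mathsf a=0$, and its endpoint has surjective derivative in the other weights.

### Step 5: The remaining coordinates

It remains to control $a_z$, where $z$ is an $a$-variable of degree three or four. We treat degree three first, and write $z$ for the vector of these variables, all of which belong to $\mathsf a$.

By the implicit function theorem, for small $z$ there are perturbations $\Gamma'(z)$ and $\Gamma''(z)$ of $\Gamma$, smooth in $z$, with the following effects. The first takes $\mathsf a=0$ to the point with coordinates $z$ and all other coordinates zero. The second takes that point back to zero.

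Insert $\Psi_L$ between them. It leaves this value of $\mathsf a$ fixed and adds $Lz$ to $a_z$. So the final value of $a_z$ is $Lz+g(z)$, with $g$ smooth and independent of $L$. For large $L$, this function has a zero $z=O(1/L)$ with invertible derivative. We obtain a regular loop for $(\mathsf a,a_z)$, now containing a flow segment. The duration of that segment and the zero weight before it are kept fixed from here on.

Add the coordinates $a_z$ to $\mathsf a$, which then contains all $a$-variables of degree four, and repeat the argument in degree four. This gives a regular loop for all required coordinates. The weights stay bounded as the last duration $L$ grows, so we can also make the sum of all weights and durations positive.

### Step 6: Return to finite $\tau$

Replace each $\Psi_L$ by $\lceil L\tau/s\rceil$ zero weights. Restrict the variable weights to an affine subspace on which the limiting endpoint map has invertible derivative at its zero. The actual endpoint maps are continuous and converge to it locally uniformly as $s/\tau\to0$. By Brouwer's fixed-point theorem, they also have a zero, which tends to the limiting one.

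Along these solutions, $\Sigma[1]/\tau$ tends to the positive sum of weights and durations. So the schedule is admissible for small $s/\tau$. By Step 1 and Lemma 2, it has order at least five. ∎

## Appendix D: Lemmas and Auxiliary Results

Let $\Pi$ be the orthogonal projection that replaces every component of $x$ by the weighted average, and let $\Pi^\perp=I-\Pi$. Put $\mathbf f(x)_c=\nabla F_c(\mathbf w^*+x_c)$, so that $\Pi\mathbf f(0)=0$. A local iteration is $x\mapsto x-\eta\mathbf f(x)$. The combiner acts on $\Pi x$ as on an $a$-variable, and on $\Pi^\perp x$ as on a $b$-variable. In particular,

$$\Pi\mathcal R(x)=\Pi x-\eta\,\Sigma[\Pi\mathbf f(x^{k,t})].\tag{13}$$

**Proof of Lemma 1.** Let $\pi=\alpha_0\cdots\alpha_{p-1}$. For $\eta\ne0$, fixed points are the solutions of

$$\Pi^\perp(\mathcal R(x)-x)=0,\qquad\Sigma[\Pi\mathbf f(x^{k,t})]=0.$$

At $\eta=0$, the point $x=0$ solves this system. The Jacobian there is block triangular, with invertible blocks $(\pi-1)I$ and $pm\nabla^2F(\mathbf w^*)$. The implicit function theorem gives $x_\eta=O(\eta)$, and the whole periodic orbit is $O(\eta)$.

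Let $d=x-x_\eta$ and $d^+=\mathcal R(x)-x_\eta$. Since $\mathbf f$ is Lipschitz, the two trajectories differ by $\Pi d+O(\|\Pi^\perp d\|+\eta\|d\|)$ throughout the period. Since the Hessians are Lipschitz and the orbit is $O(\eta)$, their averaged gradients differ by

$$\nabla F(\mathbf w^*+\Pi d)+O(\|\Pi^\perp d\|+\eta\|d\|),$$

uniformly in $d$. By (13) and the contraction of a gradient step on $F$,

$$\begin{aligned}\|\Pi d^+\|&\le(1-\eta pm\mu)\|\Pi d\|+C\eta\|\Pi^\perp d\|+C\eta^2\|d\|,\\ \|\Pi^\perp d^+\|&\le|\pi|\,\|\Pi^\perp d\|+C\eta\|d\|.\end{aligned}$$

Square and add. By Young's inequality, the cross term $O(\eta)\|\Pi d\|\|\Pi^\perp d\|$ is at most $\frac{1-\pi^2}2\|\Pi^\perp d\|^2+O(\eta^2)\|\Pi d\|^2$. Hence $\|d^+\|^2\le(1-\eta pm\mu)\|d\|^2$ for small $\eta$. ∎

**Proof of Lemma 2.** Summing over monomials of degree at most $q-1$, and setting $a_1=0$, define

$$X=\sum_P\eta^{\deg P+1}\big(a_P\Pi+b_P\Pi^\perp\big)E_P.$$

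The vectors $E_P$ are determined by the Taylor expansion

$$-\mathbf f(X)=\sum_P\eta^{\deg P}P\,E_P+O(\eta^q).$$

This is a valid recursion: the coefficient of $\eta^n$ on the left is a homogeneous polynomial of degree $n$ in the variables, and it involves only those $E_P$ with $\deg P<n$. Note that $\Pi E_1=0$.

By (3), $X$ follows the combiner exactly and each local iteration up to $O(\eta^{q+1})$. By hypothesis it returns to its initial value $X_0$ after one period, so $\mathcal R(X_0)=X_0+O(\eta^{q+1})$. Lemma 1 then gives $\|X_0-x_\eta\|=O(\eta^q)$. Since $\Pi X_0=0$, we have $\Pi x_\eta=O(\eta^q)$. ∎

**Proof of Lemma 3.** Take two subnets of equal weight, with $F_\pm(\mathbf w)=\Phi(\pm w_1,w_2,w_3)$, where near the origin

$$\Phi(z)=\tfrac12\|z\|^2-z_1-\tfrac12z_1^jz_2-z_1^iz_2z_3.$$

Multiply the terms of degree three or more by a smooth cutoff at a small radius $r$. These terms then contribute $O(r)$ to the Hessian everywhere, so Assumption 1 holds. The global minimizer is $\mathbf w^*=0$.

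By symmetry, the periodic orbit has the form $(\pm z_1,z_2,z_3)$. The combiner acts on $z_1$ as on a $b$-variable, and on $z_2,z_3$ as on $a$-variables. Since the orbit is $O(\eta)$, a local iteration increases the three coordinates by

$$\eta+O(\eta^2),\qquad\eta\big(\tfrac12z_1^j+z_1^iz_3-z_2\big),\qquad\eta\big(z_1^iz_2-z_3\big).$$

Periodicity and $\pi\ne1$ give $z_1=\eta u+O(\eta^2)$. Order $q$ means that $z_2$ and $z_3$ start the period at $O(\eta^q)$.

If $q\ge j+1$, then $z_2,z_3=O(\eta^{j+1})$ throughout the period. The total change of $z_2$ is $\frac12\eta^{j+1}\Sigma[u^j]+O(\eta^{j+2})$, and it must vanish. This proves (4).

If $q\ge i+j+2$, then $z_2=\frac12\eta^{j+1}a_{u^j}+O(\eta^{j+2})$ and $z_3=O(\eta^{i+j+2})$ throughout. The total change of $z_3$ is $\frac12\eta^{i+j+2}\Sigma[u^ia_{u^j}]+O(\eta^{i+j+3})$. So $\Sigma[u^ia_{u^j}]=0$, and likewise with $i$ and $j$ exchanged.

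Finally, consider $A=a_{u^i}a_{u^j}$, which is zero at both ends of the period by (4). A local iteration increases it by $u^ia_{u^j}+u^ja_{u^i}+u^{i+j}$, and $\Sigma$ vanishes on each of these terms. At the combiner,

$$A^{k+1,0}=(1-\alpha_k)A^{k,s}+\alpha_kA^{k,\tau}-\alpha_k(1-\alpha_k)W_k[u^i]W_k[u^j].$$

Summing over the period proves (5). ∎

**Proof of Lemma 4.** We have $u^{k,t}=u_k+t$ and $\alpha_k(u_k+\tau)=u_{k+1}$. So round $k$ contributes to $\Sigma[u]$ the amount

$$su_k+\tfrac{s(s-1)}2+\Delta u_{k+1}-\kappa\Delta\alpha_k,$$

and to $\Sigma[u^2]$ the amount

$$su_k^2+s(s-1)u_k+\tfrac{s(s-1)(2s-1)}6+\Delta u_{k+1}(u_k+s-1)+\tfrac{2\Delta+1}3\kappa\Delta\alpha_k.$$

Averaging the first expression and using $\Delta\langle\alpha_k\rangle=m-s$ gives (6). In the combination (7), the terms in $\alpha_k$ cancel. With $U=\langle u_k\rangle$, what remains averages to

$$\langle s\tilde u_k^2+\Delta\tilde u_k\tilde u_{k+1}\rangle+\tau\Big(U^2+\big(s+\tfrac23(\Delta-1)\big)U+\tfrac{s(s-1)}3\Big).$$

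Substituting $U=h-s/2$ gives (7). ∎

**Proof of Corollary 1.** Within one period, the noisy and noise-free trajectories from the same point $x$ differ by $O(\eta\sigma)$ in root mean square. Since $\mathbf f$ is Lipschitz, the noisy endpoint is $\mathcal R(x)+\eta\mathbf n+\eta^2\mathbf r$. Here $\mathbf n$ is a fixed linear combination of the gradient noises, so it has conditional mean zero. Both $\mathbf n$ and $\mathbf r$ have conditional second moments $O(\sigma^2)$.

Lemma 1 and Young's inequality give

$$\mathbb E\|d^+\|^2\le(1-c\eta)\,\mathbb E\|d\|^2+C\eta^2\sigma^2.$$

Iterating this bound and using $\Pi x_\eta=O(\eta^q)$ completes the proof. ∎
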